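# Sharp Generalization Bound of Non-Convex Gradient Descent under Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for gradient descent (GD) on non-convex Lipschitz smooth losses contain the term $\Lambda/n$. Here $n$ is the sample size, and $\Lambda=\prod_t(1+\alpha_t)$ is the factor by which the learning rates $\alpha_t$ can expand a perturbation. Since a saddle point expands perturbations at this rate however smooth the loss is, further smoothness appears useless. We show that it is not, and determine exactly what it is worth. For bounded losses with $k\ge2$ bounded derivatives, the worst-case generalization gap over all dimensions and data distributions is
$$\min\Big\{1,\ n^{-1/2}+\big(\Lambda/n^{k/2}\big)^{1/(k-1)}\Big\}$$
up to a factor $n^{o(1)}$, for every schedule of learning rates not exceeding the inverse Hessian bound. Overfitting therefore begins at $\Lambda=n^{k/2+o(1)}$, and for infinitely smooth losses the gap grows subexponentially in the training time. No convexity, injected noise or model structure is assumed. The proof transfers Yomdin's reparametrization method from smooth dynamics to the Boolean cube of training samples, with random restrictions in place of subdivisions.

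## 1 Introduction

A natural way to explain why GD generalizes is to show that its output hardly depends on the sample. The paper [1] follows this route for non-convex metric learning. It proves that the last iterate lies with high probability in a small ball, and then applies uniform convergence inside that ball. With $Q$ parameters and a constant learning rate, the resulting bound is of order $Q\Lambda/n+n^{-1/2}$, up to logarithms. Uniform stability removes the factor $Q$ [2, 3, 6]. Both bounds are vacuous once $\Lambda\ge n$.

The design lesson drawn in [1] is to make the classifier and the loss Lipschitz smooth. Its method, SMILE, accordingly pairs an infinitely differentiable classifier with a piecewise quadratic loss, which has just the required regularity. This raises a question. *If one additional derivative yields a guarantee, how much training time does each further derivative buy?*

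Existing techniques suggest that it buys none. Near a saddle, the outputs for two independent samples can separate to constant distance when $\Lambda\approx\sqrt n$. The outputs for two neighbouring samples can do so when $\Lambda\approx n$. A quadratic saddle already produces both effects.

Expansion alone, however, does not separate *typical* neighbouring samples. For that, the set of possible iterates must also be folded. Large folds use up training error, of which there is a bounded amount. Small folds use up very little, but if the loss is smooth they are very shallow and take a long time to expand. We turn this observation into the following results.

1. We prove a local concentration property that persists after concentration in a small ball has failed. Resampling $b$ instances typically moves the output by at most about $\sqrt{b/n}\,(1+\Lambda/\sqrt n)^{1/(k-1)}$ (Theorem 1).

2. We deduce a dimension-free generalization bound (Theorem 2). For every $k\ge3$, it improves on $\Lambda/n$ by a power of $n$ when $\Lambda=n^a$ with $a>1/2$, and it tends to zero for all $a<k/2$.

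3. We construct losses that attain this bound, up to $n^{o(1)}$, for every $k$ and every schedule (Theorem 3). This identifies the worst-case overfitting time, including its leading constant (Corollary 1).

### 1.1 Related work

**Stability of non-convex GD.** Stability bounds [2] were applied to gradient methods in [3], and to full-batch non-convex GD in [8]. The passage from uniform stability to high-probability bounds was sharpened in [4, 5, 6] and is now known to be optimal [7]. That line of work leaves the stability coefficient $\Lambda/n$ unchanged. Our notion of local concentration is a truncated, multi-instance version of on-average model stability [9]. Our Lemma 1 adapts the dyadic argument of [4, 5].

**Bounds using curvature.** Kuzborskij and Lampert [10] assume a Lipschitz Hessian in order to replace the worst-case curvature by a data-dependent quantity. Richards and Kuzborskij [11] exploit the weak negative curvature of wide shallow networks. These results gain when the expansion is slower than in the worst case. Ours gains even when it proceeds at the full rate. We know of no earlier bound for this class of problems whose exponent in $\Lambda$ decreases with the order of smoothness.

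**Lower bounds.** Overfitting of GD on non-smooth convex losses is established in [12, 13]. The paper [14] gives lower bounds for smooth non-convex losses that are not Lipschitz, and leaves the Lipschitz case open. Our construction is bounded, Lipschitz and smooth to any prescribed order.

**Smooth dynamics and random restrictions.** Yomdin [15], with refinements by Gromov [16], showed that at small scales a $C^p$ map increases the length of curves at only $1/p$ of its maximal exponential rate. We borrow his scheme of Taylor approximation over long time blocks, as well as the oscillating examples that show its sharpness. Training samples form a discrete set of growing dimension, so his semialgebraic lemma is unavailable. We replace it by a consequence of Kane's noise sensitivity theorem [17]. This replacement is close in spirit to the polynomial restriction lemma of [18].

## 2 Preliminaries

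### 2.1 Notation

Let $z_1,\dots,z_n$ be i.i.d. instances, and let $r(z,w)$ be the risk of the parameter $w\in\mathbb R^Q$ on the instance $z$. The training and test errors are $R_n(w)=\frac1n\sum_i r(z_i,w)$ and $R(w)=\mathbb E_z r(z,w)$. From a fixed $w_0$, GD computes
$$w_t=w_{t-1}-\alpha_t\nabla R_n(w_{t-1}),\qquad t=1,\dots,T,$$
with learning rates $\alpha_t\in(0,1]$ chosen in advance. We write
$$\Lambda_t=\prod_{s\le t}(1+\alpha_s),\qquad \Lambda=\Lambda_T,\qquad \mathrm{gap}_t=R(w_t)-R_n(w_t).$$
Vectors carry the Euclidean norm. The norm of an $l$th derivative is the supremum of $\|D^lf[v_1,\dots,v_l]\|$ over unit vectors. The open ball with centre $x$ and radius $\rho$ is $B(x,\rho)$.

### 2.2 Definitions

**Definition 1.** Let $k\ge2$ and $L\ge1$. The risk is *$(k,L)$-smooth* if every $r(z,\cdot)$ is $C^k$ and satisfies, everywhere,
$$0\le r\le1,\qquad \|D^2r\|\le1,\qquad \|D^lr\|\le L\quad(1\le l\le k).$$

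The first two constants are normalizations. A risk with values in $[0,B]$ and Hessian bound $\beta$ can be replaced by $B^{-1}r(z,\sqrt{B/\beta}\,w)$, which replaces $\alpha_t$ by $\beta\alpha_t$.

**Definition 2.** For $I\subseteq\{1,\dots,n\}$, let $w_T^I$ be the output when each $z_i$ with $i\in I$ is replaced by an independent copy $z_i'$. The *local concentration profile* is
$$\Delta(b)=\mathbb E\min\{1,\|w_T-w_T^I\|\},\qquad |I|=b.$$

**Definition 3.** For a given $n$ and schedule, the *worst-case gap* $\mathcal G_{k,L}$ is the supremum of $\mathbb E|\mathrm{gap}_T|$ over all dimensions, initial points, distributions and $(k,L)$-smooth risks.

## 3 Generalization via local concentration

We first bound the profile $\Delta$, and then convert that bound into a generalization guarantee. All proofs are in Appendix C.

### 3.1 Local concentration of $w_T$

**Theorem 1.** For all $k\ge2$, $L\ge1$ and $\epsilon>0$ there is $C=C(k,L,\epsilon)$ such that every $(k,L)$-smooth risk satisfies
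$$\Delta(b)\le Cn^{\epsilon}\sqrt{\frac bn}\,\Big(1+\frac{\Lambda}{\sqrt n}\Big)^{1/(k-1)},\qquad 1\le b\le n. \tag{1}$$

The proof runs as follows. We draw $n$ pairs of instances and select the sample by a sign vector $\sigma$, so that $w_t$ is a function on $\{\pm1\}^n$. We cover this function by *charts*. A chart is a subcube on which $w_t$ is a smooth function, with small derivatives, of a vector-valued polynomial of degree at most $k-1$. Until $\Lambda_t\approx\sqrt n$, the cover has bounded cost.

We cut the remaining time into blocks with expansion factor about $M$. Restoring the charts after a block by simple rescaling would cost a factor of order at least $M$. If the iterate barely moves during the block, we show that a factor $M^{1/(k-1)}\ln M$ suffices. Since the training error is bounded and decreasing, all but a bounded number of blocks are of this kind.

### 3.2 From local concentration to generalization

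**Lemma 1.** Suppose that $r$ takes values in $[0,1]$ and is $L$-Lipschitz in $w$, with $L\ge1$. If $\Delta(b)\le K\sqrt{b/n}$ for all $b$, then
$$\mathbb E|\mathrm{gap}_T|\le\frac{1+2LK(1+\lceil\log_2n\rceil)}{\sqrt n}.$$

### 3.3 The generalization bound

Combining Theorem 1 with Lemma 1 gives the main upper bound.

**Theorem 2.** For all $k\ge2$, $L\ge1$ and $\epsilon>0$ there is $C=C(k,L,\epsilon)$ such that, for every $n$ and every schedule,
$$\mathcal G_{k,L}\le Cn^{\epsilon}\left[\frac1{\sqrt n}+\Big(\frac{\Lambda}{n^{k/2}}\Big)^{1/(k-1)}\right]. \tag{2}$$

By Markov's inequality, the right-hand side divided by $\delta$ bounds $|\mathrm{gap}_T|$ with probability at least $1-\delta$. The theorem has the following consequences.

1) *Three derivatives.* At $\Lambda=n$, where uniform stability gives nothing, the gap is at most $n^{-1/4+o(1)}$.

2) *All derivatives.* If the risk is $(k,L_k)$-smooth for every $k$, then $\mathbb E|\mathrm{gap}_T|\le C\Lambda^\epsilon n^{-1/2+\epsilon}$ for every $\epsilon>0$, where $C$ depends only on $\epsilon$ and $(L_k)$.

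3) *Early stopping.* For a constant learning rate and $T=O(\ln n)$, we may sum (2) over $t\le T$ and absorb the factor $T$ into $n^\epsilon$. The bound then holds for every data-dependent stopping rule, including the one used in [1].

4) *Choice of loss.* The SMILE classifier is a signed sum of a fixed number of Gaussians, each composed with a linear function of the parameters. For inputs of norm at most one, its derivatives of every order are bounded independently of the dimension. With the logistic loss in place of the piecewise quadratic one, its unregularized risk falls under item 2 after normalization.

## 4 A matching lower bound

We now construct a risk that attains (2). The parameter is a pair $(x,y)$. A saddle first expands a record of the sample in $x$. A shallow, rapidly oscillating term then writes a folded copy of this record into $y$. A second saddle expands that copy until the risk can read it.

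### 4.1 The feature map

Let $z$ be uniform on $\{1,\dots,N\}$, where $N=n^3$, and let $x\in\mathbb R^N$. The vector $y$ lies in the space of complex functions on $\{\pm1\}^N$. We regard this as a real Euclidean space with $\langle y,y'\rangle=\operatorname{Re}\mathbb E_e\,y(e)\overline{y'(e)}$, where $e$ is uniform. Define Fourier features, in the spirit of [19], and read-out operators by
$$\Phi(u)(e)=\exp(i\langle e,u\rangle),\qquad (A_zy)(e)=ie_z\,y(e^{\oplus z}),$$
where $e^{\oplus z}$ is $e$ with coordinate $z$ flipped.

Then $\|\Phi\|=1$. By the inequalities of Hölder and Khintchine, $\|D^l\Phi\|$ is bounded in terms of $l$ alone. Each $A_z$ is an isometric involution, hence self-adjoint, and
$$(A_z\Phi(u))(e)=(\sin2u_z+ie_z\cos2u_z)\,\Phi(u)(e). \tag{3}$$

### 4.2 The risk function

Fix three smooth, compactly supported, non-negative functions on $[0,\infty)$:

- $v$, with $v(a)=a$ on $[0,32]$ and $|v'|\le1$;
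- $\zeta\le1$, equal to $1$ on $[0,1]$ and supported in $[0,2]$;
- $\chi\le1$, equal to $1$ on $[2,8]$ and supported in $[1,16]$.

Put $V(x)=\int_0^{\|x\|}v$. For $\kappa,\delta,\mu\in[0,1]$ and a frequency $\omega\ge1$, let
$$\begin{aligned}f(z,x,y)={}&-\kappa V(x)-\kappa V(y)-\delta\,\zeta(\|x\|)\,x_z\\&-\delta\mu\,\omega^{-(k-1)}\chi(\|x\|)\,\zeta(\omega\|y\|)\,\big\langle y,\Phi(\omega x/\|x\|)\big\rangle\\&-\delta\,\chi(\|y\|)\,\langle y,A_zy\rangle.\end{aligned} \tag{4}$$
The factor $\omega^{-(k-1)}$ keeps $k$ derivatives bounded. Expanding $x$ requires a factor of about $\sqrt n$, and expanding $y$ requires about $\omega^{k-1}$. The resulting gap is of order $\omega/\sqrt n$.

### 4.3 The overfitting time

**Theorem 3.** For each $k\ge2$ there is $L_0(k)$ with the following property. For every $\epsilon\in(0,\frac12]$ there is $c=c(k,\epsilon)>0$ such that, for all $n\ge4$, all $L\ge L_0(k)$ and every schedule,
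$$\mathcal G_{k,L}\ge c\min\left\{1,\ \frac1{\sqrt n}+\Big(\frac{\Lambda^{1-\epsilon}}{n^{k/2}}\Big)^{1/(k-1)}\right\}. \tag{5}$$
If $\Lambda^{1-\epsilon}\ge\sqrt n/c$, there is an instance in which $\mathrm{gap}_T$ is at least the right-hand side of (5) with probability at least $1-1/n$, and in which $\Delta(n)\ge c$.

The last assertion shows that concentration in a small ball can end at $\Lambda=n^{1/2+o(1)}$, whatever $k$ is. The benefit of smoothness is visible only in the local profile. Theorems 2 and 3 immediately give the following.

**Corollary 1.** Fix $k\ge2$, $L\ge L_0(k)$ and $\epsilon\in(0,1)$, and let $n\to\infty$. Then $\mathcal G_{k,L}\to0$ if $\Lambda\le n^{(1-\epsilon)k/2}$, while $\mathcal G_{k,L}$ stays bounded away from zero if $\Lambda\ge n^{(1+\epsilon)k/2}$. For a constant learning rate $\alpha$, the transition occurs at
$$T=\Big(\frac k2+o(1)\Big)\frac{\ln n}{\ln(1+\alpha)}.$$
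For $\alpha_t=a/t$ with $a\in(0,1]$, it occurs at $T=n^{k/(2a)+o(1)}$. In the latter case uniform stability reaches only $T\approx n^{1/a}$.

## 5 Conclusion

We have determined, up to $n^{o(1)}$, the dimension-free generalization gap of GD on bounded non-convex losses of every order of smoothness $k\ge2$. Each derivative multiplies the admissible expansion by $\sqrt n$.

Three limitations remain. The constants produced by the proof are very large. The upper bound controls the first absolute moment and does not give exponential tails. The lower bound uses a dimension exponential in $n^3$. Finding the smallest dimension in which (5) holds is a natural next step.

## Broader Impact

The results are asymptotic worst-case statements. They may inform the design of loss functions, but they should not be used as numerical certificates for deployed models.

## References

[1] Anonymous. Generalization bound of gradient descent for non-convex metric learning. Manuscript submitted to *NeurIPS*, 2020.

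[2] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[3] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[4] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

[5] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[6] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[7] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[8] K. Nikolakakis, F. Haddadpour, A. Karbasi, and D. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. *ICLR*, 2023.

[9] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

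[10] I. Kuzborskij and C. Lampert. Data-dependent stability of stochastic gradient descent. *ICML*, 2018.

[11] D. Richards and I. Kuzborskij. Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. *NeurIPS*, 2021.

[12] I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[13] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

[14] K. Nikolakakis, A. Karbasi, and D. Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.

[15] Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 57:285–300, 1987.

[16] M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146:225–240, 1987.

[17] D. M. Kane. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23:151–175, 2014. arXiv:1210.1283.

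[18] V. Kabanets, D. M. Kane, and Z. Lu. A polynomial restriction lemma with applications. *STOC*, 2017.

[19] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Properties of smooth functions

Throughout the appendices, $p=k-1$. For a $C^p$ map $\phi$ on an open subset of a Euclidean space, put $[\phi]=\max_{1\le l\le p}\sup\|D^l\phi\|$. The chain rule states that
$$D^l(g\circ\phi)[v_1,\dots,v_l]=\sum_{\pi}D^{|\pi|}g\Big[\big(D^{|E|}\phi[v_E]\big)_{E\in\pi}\Big],$$
where $\pi$ ranges over the partitions of $\{1,\dots,l\}$. It has two dimension-free consequences.

**(A1)** If $[\phi]\le\eta\le1$, $[g]\le K$, and $\|Dg\|\le M$ on the image of $\phi$, then $[g\circ\phi]\le M\eta+C_pK\eta^2$.

**(A2)** Let $G$ be a composition of maps $\mathrm{id}+\alpha_tV_t$ with $[V_t]\le K$ and $\sum_t\alpha_t\le S$. Then $[G]\le C(p,K,S)$. Indeed, once the lower-order derivatives are bounded, the norm $a_t$ of the $l$th derivative after $t$ steps satisfies $a_t\le(1+K\alpha_t)a_{t-1}+C\alpha_t$.

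## B Preliminaries

### B.1 Polynomials on the cube

Polynomials take values in finite-dimensional Euclidean spaces. Their $L^q$ norms refer to the uniform measure.

**Hypercontractivity** [20, Ch. 9]. If $P$ has degree at most $d$ and $q\ge2$, then $\|P\|_q\le(q-1)^{d/2}\|P\|_2$. The vector-valued case follows from the scalar one by the triangle inequality in $L^{q/2}$. Since $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, we also have $\|P\|_1\ge3^{-d}\|P\|_2$.

**Kane's theorem** [17, Corollary 3]. For each $d$ there is $c_d$ with the following property. Let $g$ be a real polynomial of degree at most $d$ on a cube of any dimension. Let $\sigma$ be uniform, and obtain $\sigma'$ by flipping each coordinate independently with probability $\delta\in(0,\frac12]$. Then
$$\mathbb P\big[\mathbf 1_{g(\sigma)>0}\ne\mathbf 1_{g(\sigma')>0}\big]\le c_d\sqrt\delta\,\big(\ln(e/\delta)\big)^{c_d}.$$

### B.2 Random restrictions

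Let $\Omega_0=\{\pm1\}^n$. To obtain the subcube $\Omega_{j+1}$ from $\Omega_j$, keep each free coordinate free with probability $1/4$, and otherwise fix it to a uniform sign, all independently. Almost surely the sequence is eventually a single point $\sigma$. We call such a sequence a *path*, and $\sigma$ its *endpoint*.

A *node* is an initial segment $\nu=(\Omega_0,\dots,\Omega_j)$. It has depth $|\nu|=j$, probability $\mathbb P(\nu)$ and cube $\Omega_\nu=\Omega_j$. Given $\nu$, the endpoint is uniform on $\Omega_\nu$. We write $\mathbb E_\nu$, $\|\cdot\|_\nu$ and $\mathrm{sd}_\nu$ for the mean, the $L^2$ norm and the standard deviation on $\Omega_\nu$.

Let $X$ have degree at most $p$ on $\Omega_\nu$, and let $\mu$ be the random node $s$ levels below $\nu$. Let $X^{=l}$ be the homogeneous part of degree $l$ of the restriction of $X$ to $\Omega_\mu$. By orthogonality of monomials,
$$\mathbb E\|X^{=l}\|_\mu^2\le\binom pl4^{-sl}\|X\|_\nu^2,\qquad \mathbb E\,\mathrm{sd}_\mu(X)^2\le p\,4^{-s}\,\mathrm{sd}_\nu(X)^2. \tag{6}$$
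Indeed, a monomial retains at least $l$ free variables with probability at most $\binom pl4^{-sl}$.

## C Proofs of theorems and lemmas

### C.1 Proof of Theorem 1

Fix $\tau\in(0,\frac1{2k})$ and put $\theta=1-\tau$. In this subsection, constants depend only on $k,L,\tau$ unless indicated otherwise.

The *weight* of a node is $W(\nu)=2^{\theta|\nu|}\mathbb P(\nu)$. The weight of a countable family of nodes is the sum of their weights, with multiplicity.

A path is *$X$-quiet after $\nu$* if it passes through $\nu$ and $\|X-\mathbb E_\nu X\|_\mu\le1$ for $\mu=\nu$ and for all of its later nodes $\mu$. In that case $\mathrm{sd}_\mu X$, $\|\mathbb E_\mu X-\mathbb E_\nu X\|$ and $\|X(\sigma)-\mathbb E_\nu X\|$ are all at most $1$.

#### C.1.1 Localization of polynomials

In the next two lemmas, $P$ has degree at most $p$ on $\Omega_\nu$, and probabilities are conditional on $\nu$. We write $m_s$ and $\mathrm{sd}_s$ for the mean and standard deviation of $P$ on the cube $s$ levels below $\nu$.

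**Lemma C.1.** If $\|P\|_\nu\le A$ with $A\ge2$, then
$$\mathbb E\min\Big\{1,\frac{\mathrm{sd}_s}{1+\|m_s\|}\Big\}\le C(s+1)^C2^{-s}\ln A.$$

*Proof.* Let $\sigma,\sigma'$ be conditionally independent uniform points of that cube. They form a noisy pair on $\Omega_\nu$ with flip probability $4^{-s}/2$. By Kane's theorem, any threshold function of degree at most $2p$ separates them with probability at most $\varsigma=C(s+1)^C2^{-s}$.

Put $Y=(1,P(\sigma))$ and $Y'=(1,P(\sigma'))$. A uniformly random hyperplane through the origin separates $Y$ from $Y'$ with probability $\angle(Y,Y')/\pi$. Hence $\mathbb E\angle(Y,Y')\le\pi\varsigma$. Applying the same bound to the thresholds $\|Y\|^2>e^{2t}$, together with Markov's inequality, gives
$$\mathbb E\big|\ln\|Y\|-\ln\|Y'\|\big|\le\int_0^\infty\min\{\varsigma,4A^2e^{-2t}\}\,dt\le\varsigma(s+\ln A)+2e^{-2s}.$$
Let $D=\|Y-Y'\|$ and $S=\|Y\|+\|Y'\|$. Since $D/S\le\angle(Y,Y')+\big|\ln\|Y\|-\ln\|Y'\|\big|$, we obtain $\mathbb E[D/S]\le C(s+1)^C2^{-s}\ln A$.

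Now condition on the cube. Then $\|D\|_2=\sqrt2\,\mathrm{sd}_s$ and $\|S\|_2\le2(1+\|m_s\|+\mathrm{sd}_s)$. Hypercontractivity and two applications of the Cauchy–Schwarz inequality give
$$9^{-p}\|D\|_2^2\le(\mathbb ED)^2\le\mathbb E[D/S]\,\|D\|_2\|S\|_2.$$
So the conditional mean of $D/S$ is at least $c\min\{1,\mathrm{sd}_s/(1+\|m_s\|)\}$. ∎

**Lemma C.2.** Let $A\ge2$ and $\rho\ge1$.

(a) If $\mathrm{sd}_\nu P\le A$, there is a family of nodes at or below $\nu$, of weight at most $CA\,W(\nu)$, such that every path through $\nu$ is $P$-quiet after one of them.

(b) If $\|P\|_\nu\le A$, there is such a family of weight at most $C\rho\ln A\;W(\nu)$ for the paths through $\nu$ with $\|P(\sigma)\|\le\rho$.

*Proof.* In (a), set $\rho=1$ and $u_s=1$. In (b), set $u_s=1+\|m_s\|$. Put
$$\beta_s=\mathrm{sd}_s+\|m_{s+1}-m_s\|,\qquad \gamma_s=\frac1{8\rho(s+1)^2},$$
so that $\sum_s\gamma_s\le1/(4\rho)$. Call level $s$ *bad* if $\beta_s>\gamma_su_s$. This event is determined by the node at level $s+1$. Given the node at level $s$, the mean of $\beta_s$ is at most $2\,\mathrm{sd}_s$. Therefore
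$$\mathbb P[s\text{ is bad}]\le\frac2{\gamma_s}\,\mathbb E\min\{1,\mathrm{sd}_s/u_s\}.$$

The family consists of $\nu$ and, for each $s\ge0$, all nodes at level $s+1$ for which $s$ is bad. Its weight is
$$W(\nu)\Big(1+\sum_s2^{\theta(s+1)}\,\mathbb P[s\text{ is bad}]\Big).$$
Since $\theta<1$, the claimed bounds follow from (6) in case (a), and from Lemma C.1 in case (b).

A path has finitely many bad levels. Let $s_0$ be one more than the last of them, or $0$ if there is none. The node of the path at level $s_0$ belongs to the family. For $s\ge s_0$ we have $u_{s+1}\ge(1-\gamma_s)u_s$, and eventually $u_s\le1+\rho$. Hence $u_s\le4\rho$ for all $s\ge s_0$, and $\sum_{s\ge s_0}\beta_s\le1$. At any level $s\ge s_0$, the $L^2$ norm of $P-m_{s_0}$ is at most $\mathrm{sd}_s+\|m_s-m_{s_0}\|$, which is bounded by this sum. ∎

#### C.1.2 Charts

**Definition C.1.** Let $F$ be a vector-valued function on $\{\pm1\}^n$. A *chart of size $\eta$* for $F$ is a triple $(\nu,X,\phi)$ such that:

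- $X$ is a polynomial of degree at most $p$ on $\Omega_\nu$, with $\mathbb E_\nu X=0$ and $\|X\|_\nu\le1$;
- $\phi$ is $C^p$ on $B(0,3)$, with $[\phi]\le\eta$;
- $F=\phi(X)$ at all points of $\Omega_\nu$ where $\|X\|<3$.

The chart has weight $W(\nu)$, and it *captures* the paths that are $X$-quiet after $\nu$.

In the constructions below, we always discard nodes that are not selected by any of the paths under consideration.

**Lemma C.3.** Let $K\ge1$, and let $X$ have degree at most $p$ on $\Omega_\nu$, with $\mathrm{sd}_\nu X\le K$. Let $\phi$ be defined on an open set $U$, with $[\phi]\le K\eta$ and $F=\phi(X)$ wherever $X\in U$. Consider the paths through $\nu$ for which $B(\mathbb E_\mu X,1/K)\subseteq U$ at $\mu=\nu$ and at all later nodes $\mu$. These paths are captured by charts of size $\eta$ with total weight at most $CK^2W(\nu)$.

In particular, a chart of size $K\eta$ can be replaced by charts of size $\eta$ at the cost of a factor $CK^2$ in weight.

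*Proof.* Apply Lemma C.2(a) to $3KX$. At each resulting node $\mu$, use the polynomial $3K(X-\mathbb E_\mu X)$ and the map $x\mapsto\phi(\mathbb E_\mu X+x/(3K))$. ∎

The next lemma is the central step. Where the value of the function is bounded, a chart can be shrunk much more cheaply.

**Lemma C.4.** Let $(\nu,X,\psi)$ be a chart of size $A\ge2$ for $H$. The paths that it captures and that satisfy $\|H(\sigma)\|\le2$ are captured by charts of size $1$ for $H$, with total weight at most $CA^{1/p}\ln A\;W(\nu)$.

*Proof.* (1) *Restrict.* Let $s\ge1$ be the least integer such that $h=2^{-s}$ satisfies $Ah^p\le1$. Then $2^s\le2A^{1/p}$. At each node $\mu$ that is $s$ levels below $\nu$, write
$$X=\mathbb E_\mu X+\sum_{l=1}^ph^lZ_l,$$
where $Z_l$ is homogeneous of degree $l$. By (6), the polynomial $Z=(Z_1,\dots,Z_p)$ satisfies $\mathbb E\|Z\|_\mu^2\le2^p$. Apply Lemma C.2(a) to $Z$ at each $\mu$. The resulting nodes $\mu'$ have total weight at most
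$$C2^{\theta s}W(\nu)\,\mathbb E\max\{2,\|Z\|_\mu\}\le CA^{1/p}W(\nu).$$

Fix such a node $\mu'$. Put $Y=Z-\mathbb E_{\mu'}Z$, $x_0=\mathbb E_{\mu'}X$ and $Sy=\sum_lh^ly_l$. On $\Omega_{\mu'}$ we have $X=x_0+SY$ and $\deg Y_l\le l$. Quietness gives $\|x_0\|\le1$ and $\|Y\|_{\mu'}\le1$. Since $\|S\|\le2h/\sqrt3\le1/\sqrt3$, the map $y\mapsto x_0+Sy$ sends $B(0,3)$ into $B(0,3)$.

(2) *Expand.* Let $\mathcal T$ be the Taylor polynomial of $\psi$ at $x_0$ of order $p-1$. For $0\le j\le p$,
$$\|D^j(\psi-\mathcal T)(x_0+v)\|\le A\|v\|^{p-j}.$$
Hence $y\mapsto(\psi-\mathcal T)(x_0+Sy)$ and its first $p$ derivatives are bounded by $CAh^p\le C$ on $B(0,3)$. Moreover,
$$\mathcal T(x_0+Sy)=\psi(x_0)+\sum_{j=1}^{p-1}\frac1{j!}\sum_{l_1,\dots,l_j}h^{l_1+\dots+l_j}D^j\psi(x_0)[y_{l_1},\dots,y_{l_j}].$$
The terms with $l_1+\dots+l_j\ge p$ obey the same bounds as the remainder. Let $q(y)$ be the sum of the other terms, including $\psi(x_0)$. Then
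$$\psi(x_0+Sy)=q(y)+e(y),\qquad \sup\|e\|+[e]\le C\quad\text{on }B(0,3).$$
The function $P=q(Y)$ has degree less than $p$ on $\Omega_{\mu'}$, and $H=P+e(Y)$ wherever $\|Y\|<3$.

(3) *Localize the polynomial.* A path under consideration has $\|X(\sigma)\|\le1$, $\|Y(\sigma)\|\le1$ and $\|H(\sigma)\|\le2$. It follows that $\|P(\sigma)\|\le C$ and $\|\psi(x_0)\|\le2+2A$. Hypercontractivity for $Y$ then gives $\|P\|_{\mu'}\le CA$.

Lemma C.2(b) therefore supplies nodes after which these paths are $P$-quiet, at the cost of a factor $C\ln A$. At each of these nodes the pair $(Y,P)$ has standard deviation at most $\sqrt2$, and all subsequent means of $Y$ along the paths have norm at most $1$. Apply Lemma C.3 to $(Y,P)$ and the map $(y,v)\mapsto e(y)+v$ on $\{\|y\|<3\}$. This gives charts of size $1$ at a further constant cost. ∎

#### C.1.3 The initial phase of GD

Draw $2n$ independent instances $z_i^\pm$ and condition on them. For $\sigma\in\{\pm1\}^n$, run GD on the sample $(z_i^{\sigma_i})_i$. Put $g_i=\frac12\big(r(z_i^+,\cdot)-r(z_i^-,\cdot)\big)$ and
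$$\mathcal R(w,u)=\frac1{2n}\sum_i\big(r(z_i^+,w)+r(z_i^-,w)\big)+\frac1{\sqrt n}\sum_iu_ig_i(w).$$
The training error equals $\mathcal R(\cdot,u)$ at $u=\sigma/\sqrt n$. We study the state $F_t(\sigma)=(w_t,u)$.

Let $\mathcal K=[-n^{-1/2},n^{-1/2}]^n$, and let $\mathcal K_a$ be its open $a$-neighbourhood. The function $\mathcal R$ is affine in $u$. By the Cauchy–Schwarz inequality, $\|\partial_uD_w^l\mathcal R\|\le L$ for $1\le l\le k$, and $\|\partial_uD_w^2\mathcal R\|\le1$. For $u\in\mathcal K$, the function $\mathcal R(\cdot,u)$ is a convex combination of risks. Thus $\|D_w^2\mathcal R\|$ is at most $1$ on $\mathcal K$, and at most $1+\tau$ on $\mathcal K_\tau$.

Put $\iota=n^{\tau-1/2}$. Let $t_0$ be the largest $t\in\{0,\dots,T\}$ with $\iota\Lambda_t^{1+k\tau}\le1$.

**Lemma C.5.** All paths outside an event of probability at most $C/n$ are captured by charts of size $1$ for $F_{t_0}$, with total weight at most $C$.

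*Proof.* Let $\bar w_t$ be the GD trajectory for $\mathcal R(\cdot,0)$. Put $c_t=(\alpha_t/\Lambda_t)^{1/2}$, so that $\sum_tc_t^2=\sum_t(\Lambda_{t-1}^{-1}-\Lambda_t^{-1})\le1$. Define a linear polynomial $x=(x_t)_{1\le t\le t_0}$ in $\sigma$ by
$$x_t=n^{-\tau-1/2}c_t\sum_i\sigma_i\nabla g_i(\bar w_{t-1}).$$
Its $L^2$ norm is at most $Ln^{-\tau}$. The differences $d_t=w_t-\bar w_t$ satisfy $d_0=0$ and
$$d_t=d_{t-1}-\alpha_tN_t(d_{t-1},u)-\iota\Lambda_tc_tx_t, \tag{7}$$
where $N_t(d,u)=\nabla_w\mathcal R(\bar w_{t-1}+d,u)-\nabla_w\mathcal R(\bar w_{t-1},u)$.

Now use (7) to define $d_t$ as a function of free variables $(x,u)\in U=B(0,2)\times\mathcal K_\tau$. We claim that, on $U$,
$$\|D^ld_t\|\le C\iota\Lambda_t^{1+(l+1)\tau}\le C\qquad(0\le l\le p,\ t\le t_0). \tag{8}$$

We argue by induction on $l$. Let $a_t$ be the norm of $D^ld_t$ evaluated on fixed unit directions. Then
$$a_t\le\big(1+(1+\tau)\alpha_t\big)a_{t-1}+\iota\Lambda_tc_t\xi_t+C\alpha_t\iota\Lambda_t^{1+l\tau}\,\mathbf 1_{l\ge1},$$
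where $\sum_t\xi_t^2\le4$. The middle term comes from the last term of (7), which is linear in $x$.

To justify the last term, apply the chain rule to $N_t(d_{t-1},u)$. Apart from $\partial_dN_t\,D^ld_{t-1}$, each term is bounded by a constant times a non-empty product of factors $\|D^jd_{t-1}\|$ with $0\le j<l$. For the terms in which only $u$ is differentiated, this holds because $\|\partial_uN_t\|\le\|d\|$ and $\partial_u^2N_t=0$. By induction, one factor is at most $C\iota\Lambda_t^{1+l\tau}$ and the others are at most $C$.

Since $1+(1+\tau)\alpha\le(1+\alpha)^{1+\tau}$, unrolling the recursion gives
$$a_t\le2\iota\Lambda_t^{1+\tau}+C\iota\Lambda_t^{1+l\tau}\sum_{s\le t}\alpha_s.$$
As $\sum_{s\le t}\alpha_s\le\log_2\Lambda_t\le C\Lambda_t^\tau$, this proves (8).

Along a path, the means of $u$ stay in $\mathcal K$, and the means of $x$ form a martingale. By Doob's inequality and hypercontractivity, the norm of this martingale ever exceeds $1$ with probability at most $\mathbb E\|x\|^{1/\tau}\le C/n$. For the remaining paths, apply Lemma C.3 at the root to the polynomial $(x,u)$ and the map $(x,u)\mapsto(\bar w_{t_0}+d_{t_0},u)$. ∎

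#### C.1.4 The remaining iterations

Assume $k\ge3$, and put $\Gamma=\Lambda/\Lambda_{t_0}$.

**Lemma C.6.** All paths outside an event of probability at most $C/n$ are captured by charts of size $1$ for $F_T$, with total weight at most $C\Gamma^{1/p+2\tau}$.

*Proof.* Let $M\ge2$ be a constant chosen below. Dependence on $M$ is shown by a subscript. Split the steps after $t_0$ into consecutive blocks such that $\prod(1+\alpha_t)$ is at most $2M$ in each block, and at least $M$ in each block but the last. There are $m\le1+\ln\Gamma/\ln M$ blocks, and in each of them $\sum\alpha_t\le\log_2(2M)$.

(1) *Propagate a chart.* Consider a block from time $t$ to time $t'$. Let $G$ be its state map on $\mathbb R^Q\times\mathcal K_1$, so that $F_{t'}=G\circ F_t$. By (A2), $[G]\le K_M$ for some $K_M\ge1$.

For $u\in\mathcal K$, the derivative of the new iterate with respect to $w$ has norm at most $2M$. Its derivative with respect to $u$ has norm at most $L\sum_s\alpha_s\prod_{s'>s}(1+\alpha_{s'})\le2LM$, where the indices range over the block. Thus $\|DG\|\le CM$ for $u\in\mathcal K$.

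Put $\eta=1/(4K_M)$. Let $(\nu,X,\phi)$ be a chart of size $\eta$ for $F_t$ that captures a path with endpoint $\sigma$. The image of $\phi$ lies in $B(F_t(\sigma),4\eta)$. Since $p\ge2$, we have $\|D^2G\|\le K_M$, so $\|DG\|\le CM+1$ on this ball. By (A1), the triple $(\nu,X,G\circ\phi)$ is a chart of size $CM\eta$ for $F_{t'}$, with $C$ independent of $M$.

(2) *Restore its size.* Lemma C.3 returns to size $\eta$ at the cost of a factor $CM^2$.

Call the block *slow* for $\sigma$ if $\|F_{t'}(\sigma)-F_t(\sigma)\|\le\eta$, and *fast* otherwise. On captured paths for which it is slow, the function $H=(F_{t'}-\phi(0))/\eta$ satisfies $\|H(\sigma)\|\le2$. For those paths, Lemma C.4 returns to size $\eta$ at the cost of a factor $C_0M^{1/p}\ln M$, where $C_0\ge2$ is independent of $M$.

(3) *Count the fast blocks.* Since $\alpha_s\le1$ and $\|D^2R_n\|\le1$,
$$R_n(w_s)\le R_n(w_{s-1})-\frac{\alpha_s}2\|\nabla R_n(w_{s-1})\|^2.$$
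By the Cauchy–Schwarz inequality,
$$\|w_{t'}-w_t\|^2\le2\log_2(2M)\,\big(R_n(w_t)-R_n(w_{t'})\big).$$
As $0\le R_n\le1$, each $\sigma$ has at most $N_M=\lceil2\eta^{-2}\log_2(2M)\rceil$ fast blocks.

(4) *Combine.* Shrink the charts of Lemma C.5 to size $\eta$ by Lemma C.3. For each set $\mathcal B$ of at most $N_M$ blocks, propagate these charts through all the blocks, using Lemma C.3 for the blocks in $\mathcal B$ and Lemma C.4 for the others. Every initially captured path is still captured at time $T$ when $\mathcal B$ is the set of fast blocks of its endpoint. There are at most $(m+1)^{N_M}$ choices of $\mathcal B$, so the total weight is at most
$$C_M\,(m+1)^{N_M}\big(C_0M^{1/p}\ln M\big)^m.$$
Choose $M$ with $C_0\ln M\le M^\tau$. Then the last factor is at most $(M\Gamma)^{1/p+\tau}$, and $(m+1)^{N_M}\le C\Gamma^\tau$. ∎

#### C.1.5 Completion of the proof

Fix $J\ge0$. Let $\sigma$ be the endpoint of the path, and let $\sigma'$ be a conditionally independent uniform point of $\Omega_J$. Put $D=\min\{1,\|w_T(\sigma)-w_T(\sigma')\|\}$. We claim that
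$$\mathbb ED\le C2^{-\theta J}n^{2k\tau}\Big(1+\frac\Lambda{\sqrt n}\Big)^{1/p}+\frac Cn, \tag{9}$$
provided that $\Lambda\le n^{k/2}$. For larger $\Lambda$, the bound (1) is trivial.

Suppose $k\ge3$, and consider a chart $(\nu,X,\phi)$ from Lemma C.6.

- If $|\nu|>J$, the paths that it captures contribute at most $\mathbb P(\nu)\le2^{-\theta J}W(\nu)$ to $\mathbb ED$.
- If $|\nu|\le J$, then $D\le\|X(\sigma)-X(\sigma')\|$ on these paths. Indeed, either the right-hand side exceeds $1$, or both points lie in the domain of $\phi$. By (6), the contribution is at most $\sqrt{2p}\,2^{|\nu|-J}\mathbb P(\nu)\le C2^{-\theta J}W(\nu)$.

Summing over the charts gives $\mathbb ED\le C2^{-\theta J}\Gamma^{1/p+2\tau}+C/n$. If $t_0=T$, then $\Gamma=1$. Otherwise $2\Lambda_{t_0}\ge n^{(1/2-\tau)/(1+k\tau)}\ge n^{1/2-k\tau}$. In both cases $\Gamma\le2n^{k\tau}(1+\Lambda/\sqrt n)$ and $\Gamma^{2\tau}\le n^{k\tau}$, which gives (9).

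Suppose $k=2$. When one sign is changed, the distance $e_t$ between the two trajectories satisfies $e_t\le(1+\alpha_t)e_{t-1}+2L\alpha_t/n$, so $e_T\le2L\Lambda/n$. The Efron–Stein inequality on $\Omega_J$ gives $\mathbb ED\le C2^{-J}\Lambda/\sqrt n$, and (9) holds again.

Finally, average over the instances $z_i^\pm$. Then $\mathbb ED=\mathbb E\Delta(Y)$, where $Y$ is binomial with parameters $n$ and $4^{-J}/2$. For $b\le b'$ we have $\Delta(b)\le2\Delta(b')$. To see this, compare both samples with a third in which $b'$ entries, including the $b$ given ones, are drawn afresh.

For $b>n/2$, the bound (1) is trivial. For $b\le n/2$, take the largest $J$ with $n4^{-J}/2\ge b$, so that $2^{-J}\le\sqrt{8b/n}$. A binomial median is at least the integer part of the mean, so $\mathbb P[Y\ge b]\ge\frac12$ and $\Delta(b)\le4\,\mathbb ED$. Since $2^{-\theta J}\le Cn^{\tau/2}\sqrt{b/n}$, choosing $\tau\le\epsilon/(3k)$ in (9) proves (1). ∎

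### C.2 Proofs of Lemma 1 and Theorem 2

Write $w^I=w_T^I$ and $\bar r(z,w)=R(w)-r(z,w)$. Halve $[n]=\{1,\dots,n\}$ repeatedly, as evenly as possible, down to singletons. The resulting tree has depth $\lceil\log_2n\rceil$. Each non-root set $I$ has a parent $I^+$ with $|I^+\setminus I|\le2|I|$. Telescoping gives
$$\begin{aligned}n\cdot\mathrm{gap}_T={}&\sum_i\bar r(z_i,w^{[n]})+\sum_{I\ne[n]}\sum_{i\in I}\big[\bar r(z_i,w^I)-\bar r(z_i,w^{I^+})\big]\\&+\sum_i\big[\bar r(z_i,w_T)-\bar r(z_i,w^{\{i\}})\big].\end{aligned}$$

The first sum has $L^1$ norm at most $\sqrt n$, because $w^{[n]}$ is independent of the sample. The last sum has $L^1$ norm at most $2Ln\Delta(1)\le2LK\sqrt n$.

For a set $I$ in the middle sum, condition on everything except $(z_i)_{i\in I}$. This fixes $w^I$ and $w^{I^+}$. The summands are then independent and centred, with standard deviation at most $L\min\{1,\|w^I-w^{I^+}\|\}$. The inner sum therefore has $L^1$ norm at most
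$$L\sqrt{|I|}\;\Delta(|I^+\setminus I|)\le2LK|I|/\sqrt n.$$
Each level of the tree contributes at most $2LK\sqrt n$, which proves Lemma 1.

Theorem 2 follows by taking $K=Cn^{\epsilon/2}(1+\Lambda/\sqrt n)^{1/p}$ from Theorem 1, since $n^{-1/2}(\Lambda/\sqrt n)^{1/p}=(\Lambda/n^{k/2})^{1/p}$. ∎

### C.3 Proof of Theorem 3

Put $\kappa=1-\epsilon/2$ and $\kappa'=1-\epsilon$. Let $\delta>0$ be sufficiently small in terms of $k$ and $\epsilon$. Constants $C$ in this proof depend only on $k$. Set
$$\omega=\min\Big\{\frac{\sqrt n}2,\ \Big(\frac{\delta^2\Lambda^{\kappa'}}{144\sqrt n}\Big)^{1/p}\Big\},\qquad\gamma=\frac\omega{\sqrt n}.$$
If $\omega<1$, then (5) asks only for a gap of order $n^{-1/2}$. This is attained by $r(z,w)=z$ with $z$ uniform on $\{0,1\}$. So assume $\omega\ge1$, which holds whenever $\Lambda^{\kappa'}\ge144\sqrt n/\delta^2$. Then $n^{-1/2}\le\gamma\le\frac12$.

(1) *Smoothness.* The second line of (4) equals
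$$-\delta\mu\,\omega^{-k}\chi(\|x\|)\,\big\langle\zeta(\|\omega y\|)\,\omega y,\ \Phi(\omega x/\|x\|)\big\rangle.$$
Its derivative of order $l\le k$ is bounded by $C\delta\omega^{l-k}$. Hence the three terms of (4) that contain $\delta$ have derivatives of orders $0,\dots,k$ bounded by $C\delta$. Also $\|D^2V\|\le1$, and the other derivatives of $V$ are bounded independently of the dimension.

Thus $\|D^2f\|\le\kappa+C\delta\le1$, and $|f|\le B$ for an absolute constant $B$. The risk $r(z,w)=\frac12+f(z,\sqrt{2B}\,w)/(2B)$ is therefore $(k,L_0(k))$-smooth. Its GD trajectory is a rescaling of that of $f$ with the same learning rates. It suffices to analyse $f$, started at $(0,0)$.

(2) *An auxiliary trajectory.* With probability at least $1-1/n$, the instances are distinct, and we assume this from now on. Let $\hat x$ be the unit vector with entries $n^{-1/2}$ on the sample and $0$ elsewhere. Put $\psi=\Phi(\omega\hat x)$.

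First omit the last line of (4). Because $\|\Phi\|$ is constant, the first derivatives of $\Phi$ are orthogonal to $\Phi$. It follows that the iterates have the form $(a_t\hat x,b_t\psi)$. With $\zeta_1(a)=a\zeta(a)$, step $t$ adds $\alpha_t(\dot a,\dot b)$ to $(a,b)$, where
$$\begin{aligned}\dot a&=\kappa v(a)+\delta n^{-1/2}\zeta_1'(a)+\delta\mu\omega^{-k}\chi'(a)\zeta_1(\omega b),\\ \dot b&=\kappa v(b)+\delta\mu\omega^{-p}\chi(a)\zeta_1'(\omega b).\end{aligned}$$
This recursion does not depend on the sample. For small $\delta$,
$$\begin{aligned}&\kappa'a+\delta n^{-1/2}\le\dot a\le\max\{a,1\}&&(0\le a\le32),\\&\dot b\ge\kappa'b+\delta\mu\omega^{-p}\chi(a)&&(0\le b\le32).\end{aligned}\tag{10}$$
For $a\le1$ and for $b\le1/\omega$, respectively, these bounds follow from $\zeta_1'=1$ and $\chi'=0$ on $[0,1]$. Otherwise the terms containing $\delta$ are at most $C\delta a$ and $C\delta b$, respectively, and are absorbed by the slack $\epsilon/2$. Both speeds are non-negative beyond $32$, so $a_t$ and $b_t$ are non-decreasing.

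(3) *Choice of $\mu$.* Put $\lambda_t=\prod_{s\le t}(1+\kappa'\alpha_s)$. By concavity, $\lambda_T\ge\Lambda^{\kappa'}\ge144\sqrt n\,\omega^p/\delta^2$.

Take $\mu=1$ for the moment. By (10), $a_t+\delta n^{-1/2}\ge\delta n^{-1/2}\lambda_t$ as long as $a_{t-1}\le32$. So there is a first time $t_1\le T$ with $a_{t_1}>8$, and $\lambda_{t_1}\le18\sqrt n/\delta$.

The first iterate with $a\ge2$ has $a<4$, and $\dot a\le8$ on $[2,8]$. Hence the steps that start with $a\in[2,8]$ have total learning rate at least $\frac12$. During these steps $\chi(a)=1$, so $b_{t_1}\ge\delta\omega^{-p}/2$. Using (10) again,
$$b_T\ge\min\{32,\ b_{t_1}\lambda_T/\lambda_{t_1}\}\ge4.$$
For $\mu=0$ we have $b_T=0$. By continuity, we can fix $\mu$ so that $b_T=4$.

(4) *Restoring the last term.* Let $\bar A=\frac1n\sum_iA_{z_i}$. By (3),
$$\|\bar A\psi\|^2\le\sin^22\gamma+1/n\le5\gamma^2.$$
Along the auxiliary trajectory, the empirical gradient of the omitted term therefore has norm at most $C\delta\gamma$. It vanishes when $b\le1$. By (10), the steps that start with $b>1$ have total learning rate at most $6$. Each true GD step is $(1+\alpha_t)$-Lipschitz. Hence the true output is within $6e^6C\delta\gamma$ of $(a_T\hat x,4\psi)$.

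(5) *The gap.* As a function of $(x,y)$, the test error of $f$ minus its training error is
$$\delta\zeta(\|x\|)\Big(\frac1n\sum_ix_{z_i}-\frac1N\sum_zx_z\Big)+\delta\chi(\|y\|)\Big\langle y,\Big(\bar A-\frac1N\sum_zA_z\Big)y\Big\rangle.$$
This function is $C\delta$-Lipschitz. At $(a_T\hat x,4\psi)$, its first term is non-negative. By (3), its second term equals $16\delta(1-n/N)\sin2\gamma\ge8\delta\gamma$. At the true output, the gap is therefore at least $8\delta\gamma-C\delta^2\gamma\ge\delta\gamma$. This proves (5) and the high-probability assertion.

Finally, $b_T>0$ forces $a_T>1$. With probability at least $1-2/n\ge\frac12$, two independent samples consist of $2n$ distinct instances, and then their vectors $\hat x$ are orthogonal. Their outputs are then at distance at least $\sqrt2-C\delta\ge1$. After rescaling, $\Delta(n)\ge c$. ∎
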